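# A Short Proof of the Composition Theorem for Learning with Nasty Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the composition theorem of Bshouty, Eiron and Kushilevitz. The theorem concerns a class $\mathcal C$ that is PAC-learnable from a hypothesis class of constant VC-dimension. It states that arbitrary boolean functions of $k$ concepts from $\mathcal C$ can be learned in polynomial time, with accuracy $2\eta+\Delta$, under nasty noise of rate $\eta$.

We analyze the original algorithm, and our conditions on the sample sizes include the original ones. The proof compares the output with a single approximation of the target, which reduces the accounting of errors to one line. All the sampling estimates follow from one elementary inequality, which we prove. The only result of VC theory that we quote is Sauer's Lemma.

## 1 Introduction

In Valiant's PAC model [17], a learner receives independent, correctly labeled examples of an unknown target. The *Malicious Noise* model (see [11]) lets an adversary replace a random $\eta$ fraction of these examples. The *Nasty Noise* model of Bshouty, Eiron and Kushilevitz [7] also lets it inspect the sample and decide which examples to replace.

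It is shown in [7] that, with deterministic hypotheses, no non-trivial class can be learned under nasty noise with accuracy better than $2\eta$. The main result of that paper [7, Theorem 8] is that this accuracy can be approached *efficiently* for compositions of simple concepts, such as boolean combinations of half-spaces in fixed dimension. The algorithm, adapted from Bshouty [6], cuts the instance space into cells and takes a majority vote in each. Its analysis splits every cell into a good and a bad part, and tracks the examples added to and removed from these parts.

In this work we show that no individual vote needs to be examined. Together, the votes minimize the number of mistakes on the noisy sample among all functions that are constant on the cells. It therefore suffices to exhibit one such function that makes few mistakes, and to count the behaviors of the possible outputs. Table 1 compares the two proofs.

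| | Proof in [7] | This proof |
|---|---|---|
| Accounting of errors | Five counters for each cell | One chain of three inequalities |
| Approximating the target | $k$ separate error sets, then their union | One error set |
| Quoted bounds | Sauer's Lemma, the dual VC bound, bounds for unions of classes, the $\alpha$-net theorem, Talagrand's theorem, Hoeffding's inequality | Sauer's Lemma |

Table 1: The two proofs of the composition theorem

Section 2 gives the definitions. Section 3 proves a counting bound and a sampling bound, neither of which involves noise. Section 4 presents the algorithm and proves the theorem.

Our argument may be compared with several earlier ones, and its individual ingredients are not new. That a hypothesis with few mistakes on a nasty sample has error about $2\eta$ is the idea behind the inefficient learner of [7, Theorem 7]. That majority votes minimize empirical error is standard (see, e.g., [16, Lemma 4.13]), and Lugosi and Nobel [12] control data-dependent partitions through their growth and their number of cells. Building candidates from an unlabeled sample and then choosing the best one is the method of Hopkins et al. [10]; Eden et al. [9] apply it to a sub-sample in the plane. Our contribution is to show that these ideas give the full theorem of [7], for its own algorithm, with very little machinery.

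Another route to an efficient learner is to combine the malicious-noise algorithm of [6] with the reduction of Blanc, Huang, Malkin and Servedio [3]. That route needs the analysis of [6], several intermediate noise models, and the equivalence of adaptive and oblivious adversaries [4]. We use none of these.

## 2 Preliminaries

A concept is a boolean function on an instance space $\mathcal X$, identified with the set on which it equals 1. Thus $h\triangle F$ is the set on which $h$ and $F$ disagree. For a sample $Y$, we write $|Y\cap A|$ for the number of its points that lie in $A$, counted with multiplicity and ignoring labels. We write $\log$ for the logarithm to base 2, and make the customary measurability assumptions.

### 2.1 The PAC Model

Let $\mathcal C\subseteq\mathcal H$ be concept classes. We say that $\mathcal C$ is *PAC-learnable from* $\mathcal H$ if some algorithm with outputs in $\mathcal H$ has the following property. For every $c\in\mathcal C$, every distribution $D$ and all $\epsilon,\delta$, given independent examples $(x,c(x))$ with $x\sim D$, it finds with probability at least $1-\delta$ a hypothesis $h$ with $D(h\triangle c)<\epsilon$, in time polynomial in $1/\epsilon$ and $1/\delta$.

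As in [7, Section 5], time bounds suppress the representation sizes of points and base concepts, and the cost of evaluating a hypothesis.

### 2.2 The Nasty Noise Model

The learner asks for $N$ examples. A clean sample $S_g$ of $N$ points is drawn independently from $D$ and labeled by the target $F$. An adversary replaces $E$ of these examples, of its own choice, by arbitrary labeled points, and the learner receives the resulting sample $S$.

The adversary knows $S_g$, $F$, $D$ and the algorithm, but not the algorithm's future coin tosses. The number $E$ may depend on $S_g$, but its overall distribution must be binomial with parameters $N$ and $\eta$.

### 2.3 Patterns and VC-Dimension

A *pattern* of a class $\mathcal A$ on $x_1,\dots,x_n$ is a vector $(A(x_1),\dots,A(x_n))$ with $A\in\mathcal A$. Let $\Pi_{\mathcal A}(n)$ be the largest number of patterns on $n$ points. The points are *shattered* if all $2^n$ patterns occur, and the *VC-dimension* is the largest size of a shattered set. Replacing every $A$ by $A\triangle F$, for a fixed $F$, does not change the number of patterns.

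**Sauer's Lemma [15]:** If $\mathcal A$ has VC-dimension at most $d$, where $d\ge1$, then $\Pi_{\mathcal A}(n)\le\sum_{i\le d}\binom ni$. In particular, $\Pi_{\mathcal A}(n)\le(n+1)^d$, and $\Pi_{\mathcal A}(n)\le(en/d)^d$ for $n\ge d$.

From now on, $\mathcal H$ has VC-dimension at most $d$, where $d\ge1$.

## 3 Information Theoretic Bounds

Let $\mathcal H_t$ be the class of all boolean functions of at most $t$ members of $\mathcal H$. We first count its patterns, using Assouad's duality argument [2]. Similar counts appear in [1, 7].

**Lemma 1:** If $L\ge(t+1)^{2^{d+1}}$, then $\Pi_{\mathcal H_t}(n)\le(2n+2)^L$.

**Proof:** Fix $h_1,\dots,h_t\in\mathcal H$, and view the vectors $(h_1(x),\dots,h_t(x))$, for $x\in\mathcal X$, as a class over $\{1,\dots,t\}$. Suppose it shatters $2^{d+1}$ indices, and name these indices by the sets $J\subseteq\{1,\dots,d+1\}$. For each $i\le d+1$ there is then a point $x_i$ such that $h_J(x_i)=1$ exactly when $i\in J$. So $\mathcal H$ shatters $x_1,\dots,x_{d+1}$, a contradiction. By Sauer's Lemma there are at most $L$ vectors.

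A pattern of $\varphi(h_1,\dots,h_t)$ on $n$ points is determined by the patterns of the $h_j$, together with one bit for each vector that occurs on these points. Since $dt\le L$, there are at most $(n+1)^{dt}2^L\le(2n+2)^L$ possibilities. □

The sampling bound uses the second sample of Vapnik and Chervonenkis [18]. Part (a), with this proof, appears in Portier [14]. A free parameter $\gamma$ gives part (b) as well; see [8, 19] for related forms of symmetrization.

**Lemma 2:** Let $Y$ consist of $m$ independent points drawn from a distribution $P$. Let $0<\beta<1$ and $\ell\ge\log(\Pi_{\mathcal A}(2m)/\beta)$. Each of the following holds with probability at least $1-\beta$:

(a) Every $A\in\mathcal A$ with $|Y\cap A|=0$ has $P(A)\le\ell/m$.

(b) Every $A\in\mathcal A$ has $P(A)\le|Y\cap A|/m+3\sqrt{\ell/m}$.

**Proof:** Fix $0<\gamma\le1$ and, with the convention $0^0=1$, put
$$Z=\sup_{A\in\mathcal A}\ (1+\gamma)^{mP(A)}(1-\gamma)^{|Y\cap A|}.$$
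Let $(y_i')$ be an independent copy of $Y=(y_i)$. Since $mP(A)=\mathbb E\sum_iA(y_i')$, convexity gives
$$\mathbb E Z\le\mathbb E\sup_{A\in\mathcal A}\prod_{i=1}^m\bigl(1+\gamma A(y_i')\bigr)\bigl(1-\gamma A(y_i)\bigr).$$
Swap each pair $y_i,y_i'$ independently with probability $1/2$. This does not change the expectation. Now fix the $2m$ points, and bound the supremum by the sum over the patterns on them. For each pattern the $m$ factors are independent. The mean of a factor is $1-\gamma^2$ if both of its points lie in $A$, and is $1$ otherwise. Hence $\mathbb EZ\le\Pi_{\mathcal A}(2m)$, and by Markov's inequality $Z\le2^\ell$ with probability at least $1-\beta$.

Taking $\gamma=1$ proves (a). For (b), we may assume $\ell<m$ and take $\gamma=\sqrt{\ell/m}$. Since $\ln(1+\gamma)\ge\gamma(1-\gamma)$ and $-\ln(1-\gamma)\le\gamma/(1-\gamma)$, the bound $Z\le2^\ell$ gives
$$\gamma(1-\gamma)\,mP(A)\le\frac{\gamma}{1-\gamma}|Y\cap A|+\gamma^2m.$$
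Thus $(1-\gamma)^2P(A)\le|Y\cap A|/m+\gamma$, and the left side is at least $P(A)-2\gamma$. □

## 4 The Composition Theorem

The *composition class* $\mathcal C^\star$ consists of the functions $F=f(g_1,\dots,g_k)$, where $f$ is any boolean function and $g_1,\dots,g_k\in\mathcal C$. We call $k$ the *size* of $F$. Section 4.1 recalls how a PAC learner is used to list patterns. Section 4.2 gives the learning algorithm and its analysis.

### 4.1 Listing Consistent Hypotheses

**Definition 1:** Let $R$ be a sample of $M$ points. A *complete list* for $R$ is a list of at most $T=(M+1)^d$ members of $\mathcal H$ such that every $g\in\mathcal C$ agrees on $R$ with one of them.

The hypotheses in the list $\hat S_{\rm CON}(R)$ of [6, 7] form a complete list, and this is the only property of that list that we use. We include the standard construction (see [5, 6, 13]).

**Lemma 3:** If $\mathcal C$ is PAC-learnable from $\mathcal H$, then a complete list for $R$ can be found, with probability at least $1-\delta/4$, in time polynomial in $T$ and $\log(1/\delta)$.

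**Proof:** To test a labeling of $q$ points, run the learner on the uniform distribution over them, with accuracy $1/(3q)$ and confidence $1/2$, stopping it at its time bound. Accept if it returns a hypothesis consistent with all $q$ labels. With $\lceil\log(8MT/\delta)\rceil$ attempts, a pattern of $\mathcal C$ is rejected with probability at most $\delta/(8MT)$.

Go through $R$ one point at a time, testing both extensions of each labeling accepted at the previous stage. Accepted labelings are patterns of $\mathcal H$, so there are at most $T$ at each stage and at most $2MT$ tests in all. With probability at least $1-\delta/4$ no pattern of $\mathcal C$ is rejected, and then the hypotheses of the last stage form a complete list. □

### 4.2 The Algorithm and Its Analysis

To see the idea, suppose that the target is a union of $k$ intervals. A random sub-sample cuts the line into cells. Moving each endpoint of the target to a neighboring cut gives a function $G$ that is constant on the cells and differs from the target on few points of $S$. The learner does not know $G$, but its majority votes fit $S$ at least as well as $G$ does.

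The general algorithm of [7] is as follows.

**Algorithm NastyLearn:**

1. Obtain a sample $S$ of $N$ examples.
2. Select a uniformly random sub-sample $R$ of $M$ of them.
3. Compute a complete list $h_1,\dots,h_t$ for $R$.
4. Divide $\mathcal X$ into cells according to the value of $(h_1(x),\dots,h_t(x))$. Output the function $H$ that gives each cell the majority label of its examples in $S$. Ties are broken arbitrarily, and cells without examples get the label 0.

**Theorem 1:** Let $\mathcal C$ be PAC-learnable from a class $\mathcal H$ of VC-dimension at most $d$. Let $0<\Delta,\delta<1$, and let
$$M\ge\max\left(\frac4\Delta\log\frac4\delta,\ \frac{8dk}{\Delta}\log\frac{78k}{\Delta}\right),\qquad N\ge\frac{M^{8d2^d}}{\Delta^2}\log\frac4\delta .$$
For every target $F\in\mathcal C^\star$ of size $k$, every distribution $D$ and every nasty adversary of rate $\eta$, the output of NastyLearn satisfies
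$$D(H\triangle F)\le2\eta+\Delta$$
with probability at least $1-\delta$. The running time is polynomial in $N$.

Theorem 8 of [7] is the case
$$M=\max\left(\frac{24k}\Delta\log\frac8\delta,\ \frac{c_2dk}{\Delta}\log\frac{78k}{\Delta}\right),\qquad N=\frac{M^{c_1d2^d}k^2}{\Delta^2}\left(2^dd+\log\frac4\delta\right),$$
where the unspecified constants may be taken to be $c_1=c_2=8$. For constant $d$, the time is then polynomial in $k$, $1/\Delta$ and $\log(1/\delta)$.

We first record the arithmetic that the proof needs. Put $L=M^{4d2^d}$. Since $T+1\le M^{2d}$, Lemma 1 applies to $\mathcal H_T$ with this $L$.

**Lemma 4:** For $M$ and $N$ as in Theorem 1,
$$dk\log\frac{2eM}{d}+\log\frac4\delta\le\frac\Delta2M,\tag{1}$$
$$L\log(4N+2)+\log\frac4\delta\le\left(\frac\Delta{18}\right)^2N.\tag{2}$$

**Proof of Lemma 4:** Let $z=k/\Delta$ and $u=8z\log(78z)$. Then $M/d\ge u$ and $2eu\le(78z)^2$. Since $\log(2ex)/x$ decreases for $x\ge1$, the first term of (1) is at most $Mk\log(2eu)/u\le\Delta M/4$. The second term is also at most $\Delta M/4$.

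For (2), note that $N\ge L^2/\Delta^2$ and $L\ge M^8\ge(50/\Delta)^8$, so $4L^2/\Delta^2+2\le L^3$. Since $\log(4x+2)/x$ decreases for $x\ge1$, the left side of (2) is at most $\Delta^2N\,(3\log L/L+1/L^2)$. The last factor is less than $1/18^2$. □

**Proof of Theorem 1:** Write $F=f(g_1,\dots,g_k)$. For this fixed $f$, let $\mathcal G$ be the class of functions obtained by substituting any $k$ members of $\mathcal H$ into $f$. By Lemma 2, each of the following three statements fails with probability at most $\delta/4$.

**(i)** *Every $G\in\mathcal G$ that agrees with $F$ on the points of $R$ has $|S\cap(G\triangle F)|\le\Delta N/2$.*

Condition on $S$. We can generate $R$ by drawing $M$ positions of $S$ independently and uniformly, and then adding random new positions until $M$ are distinct. Apply Lemma 2(a) to the independent draws and the sets $G\triangle F$, with $P$ uniform on $S$. As $\Pi_{\mathcal G}(2M)\le(2eM/d)^{dk}$, inequality (1) allows $\ell=\Delta M/2$.

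**(ii)** *Every $h\in\mathcal H_T$ has $D(h\triangle F)\le|S_g\cap(h\triangle F)|/N+\Delta/6$.*

Apply Lemma 2(b) to the clean sample $S_g$ and the sets $h\triangle F$. Lemma 1 and inequality (2) allow $\ell=(\Delta/18)^2N$.

**(iii)** *$E/N\le\eta+\Delta/6$.*

The variable $N-E$ is distributed as the number of hits, in $N$ independent trials, of a single set of probability $1-\eta$. Apply Lemma 2(b) to this set, with the same $\ell$ as in (ii).

By Lemma 3 and the union bound, with probability at least $1-\delta$ all three statements hold and Step 3 succeeds. Assume that this is so.

In the expression $f(g_1,\dots,g_k)$, replace each $g_i$ by a member of the list that agrees with it on $R$. The resulting function $G$ belongs to $\mathcal G$, agrees with $F$ on $R$, and is constant on every cell.

Let $\operatorname{err}(h)$ be the number of examples $(x,b)$ in $S$ with $h(x)\ne b$. The majority label is the best constant on each cell, so $\operatorname{err}(H)\le\operatorname{err}(G)$. Since $S$ and $S_g$ differ in at most $E$ examples,
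$$|S_g\cap(H\triangle F)|\ \le\ \operatorname{err}(H)+E\ \le\ \operatorname{err}(G)+E\ \le\ |S\cap(G\triangle F)|+2E .\tag{3}$$
However the adversary has influenced the list, $H$ belongs to the fixed class $\mathcal H_T$. Applying (ii), (3), (i) and (iii), in this order, gives
$$D(H\triangle F)\le\frac\Delta6+\frac\Delta2+2\left(\eta+\frac\Delta6\right)=2\eta+\Delta .$$

Finally, Step 3 takes time polynomial in $N$ by Lemma 3. Step 4 evaluates at most $T$ hypotheses on $N$ points, and stores a label for each of the at most $N$ occupied cells. □

## 5 Conclusion

We have proved the composition theorem for nasty noise by treating its algorithm as a minimizer of empirical error. Inequality (3) shows where the optimal factor 2 comes from. The corrupted examples are charged once when the output is carried back to the clean sample, and once when the comparison function is tested against the noisy labels.

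The binomial distribution of $E$ enters only in (iii). The same proof therefore applies to any adversary that, with probability at least $1-\delta/4$, replaces at most $(\eta+\Delta/6)N$ examples. We have not tried to optimize the constants.
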